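\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Practical Stability of Open Multi-agent Systems over Signed Digraphs under Average Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider open networks of first-order agents that switch among finitely many signed digraphs, with bounded impulses at the switching instants. Sekercioglu, Fontan, and Dimarogonas showed that the synchronization errors of such a network are uniformly practically stable under a transition-dependent average dwell-time condition. We give a short, self-contained proof of their theorem with the same dwell-time threshold, equality included. The proof treats all digraphs at once and invokes no stability criterion for switched systems. It bounds the error starting from the last switch at which the error was small, so the impulses never have to be summed. The resulting estimate is explicit. It is independent of the time horizon when dwell time is counted per transition and on subintervals, as in the definition of Xue et al. An example shows that this way of counting matters.
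\end{abstract}

\begin{IEEEkeywords}
Open multi-agent systems, signed digraphs, edge Laplacian, average dwell time, practical stability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} multi-agent system is called open when its membership changes while it operates. Online communities gain and lose users, and robot teams exchange depleted vehicles for charged ones. Each such event alters the interaction graph and displaces the state. For open multi-agent systems (OMAS), one therefore asks for practical stability, that is, for convergence of the disagreement to a bounded set.

OMAS have been studied in discrete time through gossip algorithms \cite{HM} and dynamic consensus \cite{FF}. In continuous time, Xue et al.\ \cite{Xue} describe them as switched systems of varying dimension. They prove a practical stability criterion under a transition-dependent version of the average dwell time of \cite{HesMor}. Their criterion remains in use, for instance in formation control \cite{SDD}.

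Antagonism between agents is commonly represented by negative edge weights \cite{Altafini}. Sekercioglu, Fontan, and Dimarogonas brought this feature to OMAS, first for undirected graphs \cite{SFDcdc} and then for digraphs with one or several leader groups \cite{SFD}. The main result of the latter paper, \cite[Theorem~5]{SFD}, gives an explicit dwell-time threshold for practical stability of the synchronization errors. Its proof, the only one known to us, rests on two bodies of work. First, the zero eigenvalues of the edge Laplacian and their Jordan blocks are classified according to structural balance and the types of leader groups \cite[Lemmata~4--7, Table~I]{SFDedge}. This leads to three theorems on Lyapunov equations \cite[Theorems~2--4]{SFD}. Second, switching is handled by \cite[Theorem~1]{Xue}, whose proof propagates every past impulse to the present time and sums the resulting series.

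In this paper, we prove \cite[Theorem~5]{SFD} without either of them. We keep its setting of first-order agents, finitely many modes, and bounded impulses, and we keep its threshold. Two observations shorten the argument. The first is that the synchronization error has no component in the generalized kernel of the edge Laplacian, so the dimension and structure of that kernel are irrelevant. The second is that an impulse acting on a large error only multiplies it by a factor close to one, and the threshold already allows for this factor. After the last switch at which the error was small, the estimate is thus a single product.

The tools that we use are known. The splitting into an average and an error comes from \cite{PL}. The shift of the zero eigenvalue in the Lyapunov equation comes from \cite{PLS}, and we use it in the edge form of \cite{SFD}. Restarting an estimate when the state is small relative to the input is a standard device in input-to-state stability; for impulsive systems, see \cite{HLT} and the proof of \cite[Theorem~3.1]{MH}. Our contribution is to show that these tools yield the whole theorem in two short proofs, given in Sections~\ref{sec:lyap} and~\ref{sec:main}. The example in Section~\ref{sec:ex} concerns the hypotheses and is not used in those proofs.

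\section{Preliminaries}
\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $b_i$ for the $i$th standard basis vector. For symmetric matrices, $A>B$ ($A\ge B$) means that $A-B$ is positive definite (semidefinite).

Besides the Jordan form, we use two textbook facts. By Gershgorin's theorem, each eigenvalue $\lambda$ of a matrix $B$ satisfies $|\lambda-B_{ii}|\le\sum_{j\ne i}|B_{ij}|$ for some $i$ \cite{HJ}. By Lyapunov's theorem, if all eigenvalues of a real matrix $R$ have positive real parts and $Q=Q^\top>0$, then $PR+R^\top P=Q$ has a unique solution, and $P=P^\top>0$ \cite{Khalil}.

\subsection{Signed digraphs}
A signed digraph has nodes $\nu_1,\dots,\nu_N$, a list of $M\ge1$ directed edges, and no self-loops. An edge $(\nu_j,\nu_i)$ carries information from $\nu_j$ to $\nu_i$ and has a sign $a_{ij}\in\{1,-1\}$. We set $a_{ij}=0$ when this edge is absent.

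If the $k$th edge is $(\nu_j,\nu_i)$, then the $k$th column of the incidence matrix $E_s$ is $b_j-a_{ij}b_i$, and that of the in-incidence matrix $E_{s\odot}$ is $-a_{ij}b_i$. The signed Laplacian and the signed edge Laplacian are
\begin{equation}\label{eq:lap}
L_s=E_{s\odot}E_s^\top,\qquad L_e=E_s^\top E_{s\odot}.
\end{equation}
Row $i$ of $L_s$ has diagonal entry $d_i=\sum_j|a_{ij}|$ and off-diagonal entries $-a_{ij}$.

\subsection{Practical stability and dwell time}
As in \cite[Section~II-B]{SFD}, the set of modes is $\mathcal P=\{1,\dots,s\}$. A switching signal $\sigma:[t_0,\infty)\to\mathcal P$ is piecewise constant, with switching instants $t_1<t_2<\cdots$ in $(t_0,\infty)$, finitely many in each bounded interval. All signals are right-continuous. A switching signal given only on a bounded interval is continued by its last value.

\begin{defin}\label{def:ups}
A switched system with state $z$ is \emph{globally uniformly practically stable} if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that
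$|z(t)|\le\beta(|z(t_0)|,t-t_0)+\epsilon$
for all $t\ge t_0$, all initial states, and all admissible switching signals.
\end{defin}

Let $N_{\phi,\hat\phi}(r,t)$ count the switches from $\hat\phi$ to $\phi$ in $(r,t]$. Let $T_\phi(r,t)$ be the time spent in mode $\phi$ during $(r,t]$. Let $T_{\phi,\hat\phi}(r,t)$ be the part of that time which belongs to visits entered from $\hat\phi$.

\begin{defin}\label{def:adt}
Fix constants $\hat N_{\phi,\hat\phi}\ge0$. The signal $\sigma$ has \emph{transition-dependent average dwell times} $\tau_{\phi,\hat\phi}>0$ if one of the following holds.
\begin{enumerate}
\item[(a)] For all pairs of consecutive modes, all $r\in\{t_0,t_1,\dots\}$, and all $t\ge r$,
\begin{equation}\label{eq:adta}
N_{\phi,\hat\phi}(r,t)\le\hat N_{\phi,\hat\phi}+T_{\phi,\hat\phi}(r,t)/\tau_{\phi,\hat\phi}.
\end{equation}
\item[(b)] All switches occur before a time $t_f<\infty$ and, for all pairs of consecutive modes,
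\begin{equation}\label{eq:adtb}
N_{\phi,\hat\phi}(t_0,t_f)\le\hat N_{\phi,\hat\phi}+T_\phi(t_0,t_f)/\tau_{\phi,\hat\phi}.
\end{equation}
\end{enumerate}
\end{defin}

Form (a) is the notion of \cite[Definition~2]{Xue} under which the criterion invoked in \cite{SFD} is proved. It allows infinitely many switches. Form (b) is the wording in which that definition is restated in \cite[Definition~2]{SFD}, on the bounded interval of \cite[Theorem~1]{SFD}. The two are not equivalent, and we cover both.

\section{Model and Problem Formulation}
Each mode $\phi\in\mathcal P$ specifies a signed digraph. While that mode is active, the agents' states $x_i\in\mathbb R$ obey
\begin{equation}\label{eq:agents}
\dot x_i=-k_1\sum_{j}|a_{ij}|\,[x_i-\operatorname{sign}(a_{ij})x_j],\qquad k_1>0.
\end{equation}
We omit the index $\phi$ when only one mode is involved. Since $\dot x=-k_1L_sx$, the edge states\footnote{This is the convention of \cite[Eq.~(10)]{SFD}. Reversing the signs of some edge states, as in \cite[Eq.~(4)]{SFD}, negates the same columns of $E_s$ and $E_{s\odot}$ and does not affect the proofs.} $e=E_s^\top x$ satisfy $\dot e=-k_1L_ee$.

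Let $\xi\ge0$ be the algebraic multiplicity of the zero eigenvalue of $L_e$. Choose a real invertible matrix $U$ with
\begin{equation}\label{eq:jordan}
L_e=U\diag(J,\Lambda)\,U^{-1},
\end{equation}
where $J\in\mathbb R^{\xi\times\xi}$ is a nilpotent Jordan matrix and $\Lambda$ is nonsingular. For $i\le\xi$, let $v_{r_i}$ be the $i$th column of $U$ and $v_{l_i}^\top$ the $i$th row of $U^{-1}$. These are the right and left (generalized) eigenvectors used in \cite{SFD}. The \emph{synchronization error} of \cite[Eq.~(6)]{SFD} is
\begin{equation}\label{eq:err}
\bar e=\Pi e,\quad \Pi:=I-\sum_{i=1}^{\xi}v_{r_i}v_{l_i}^\top=U\diag(0,I)\,U^{-1}.
\end{equation}
At every time $t$, the vector $\bar e(t)$ is defined by \eqref{eq:err} for the active mode $\sigma(t)$.

Arrivals, departures, and changes in the sign or direction of edges are described by the jump rule of \cite[Eq.~(14b)]{SFD}.

\begin{ass}\label{ass:jump}
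There is a constant $\bar\Phi\ge0$ such that, at each switch from a mode $\hat\phi$ to a mode $\phi$,
\begin{equation}\label{eq:jump}
\bar e(t_l)=\Xi_{\phi,\hat\phi}\,\bar e(t_l^-)+\Phi_l,\qquad |\Xi_{\phi,\hat\phi}|\le1,\quad|\Phi_l|\le\bar\Phi.
\end{equation}
\end{ass}

This assumption is part of the model in \cite{SFD}, where $\Xi_{\phi,\hat\phi}$ is a submatrix of an identity matrix and the impulses $\Phi_l$ are uniformly bounded. The goal is to establish the property of Definition~\ref{def:ups} for $z=\bar e$. The further hypotheses of \cite{SFD}, on digon sign-symmetry, spanning trees, and weak connectivity, will not be needed.

\section{Lyapunov Equation for Signed Edge Laplacians}\label{sec:lyap}
The dwell-time threshold is expressed through solutions of the equation \cite[Eq.~(9)]{SFD}
\begin{equation}\label{eq:lyap}
PL_e+L_e^\top P=Q-\sum_{i=1}^{\xi}\alpha_i\big(Pv_{r_i}v_{l_i}^\top+v_{l_i}v_{r_i}^\top P\big).
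\end{equation}
The next statement contains all that we need to know about a single mode.

\begin{thm}\label{thm:lyap}
For any signed digraph, any $Q=Q^\top>0$, and any $\alpha_1,\dots,\alpha_\xi>0$, equation \eqref{eq:lyap} has a unique solution $P$, and $P=P^\top>0$. Along the solutions of \eqref{eq:agents} on this digraph,
\begin{equation}\label{eq:diss}
\frac{d}{dt}\,\bar e^\top P\bar e=-k_1\,\bar e^\top Q\,\bar e.
\end{equation}
\end{thm}

\begin{IEEEproof}
With $D=\diag(\alpha_1,\dots,\alpha_\xi)$, equation \eqref{eq:lyap} reads $PR+R^\top P=Q$, where
\[
R:=L_e+\sum_{i=1}^{\xi}\alpha_iv_{r_i}v_{l_i}^\top=U\diag(J+D,\Lambda)\,U^{-1}.
\]
The block $J+D$ is triangular, with eigenvalues $\alpha_i>0$. An eigenvalue $\lambda$ of $\Lambda$ satisfies $L_ev=\lambda v\ne0$ for some $v$. By \eqref{eq:lap}, $E_{s\odot}v$ is then nonzero and is an eigenvector of $L_s$ for $\lambda$. Gershgorin's theorem gives $|\lambda-d_i|\le d_i$ for some $i$, so $0<|\lambda|^2\le2d_i\operatorname{Re}\lambda$. Hence all eigenvalues of $R$ have positive real parts, and Lyapunov's theorem provides $P$.

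Finally, $\Pi L_e=U\diag(0,\Lambda)U^{-1}=R\Pi$. Therefore $\dot{\bar e}=-k_1R\bar e$, which gives \eqref{eq:diss}.
\end{IEEEproof}

\begin{remark}\label{rem:tree}
If the digraph is a directed spanning tree, ordering its edges by distance from the root makes $L_e$ triangular with unit diagonal. Then $\xi=0$, and \eqref{eq:lyap} is the equation \cite[Eq.~(8)]{SFD} used for trees.
\end{remark}

\section{Main Results}\label{sec:main}
We now turn to the switched system. The choice $Q_\phi=I$ below is the one made in the proof and the simulations of \cite{SFD}. With this choice, and in view of Remark~\ref{rem:tree}, the following statement contains \cite[Theorem~5]{SFD}.

\begin{thm}\label{thm:main}
Consider the OMAS \eqref{eq:agents} over finitely many signed digraphs, under Assumption~\ref{ass:jump}. For each mode $\phi$, let $P_\phi$ solve \eqref{eq:lyap} with some $Q_\phi\ge I$ and arbitrary $\alpha_i>0$, and set
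\[
\Omega_{\phi,\hat\phi}=1+2\frac{\lambda_{\max}(P_\phi)}{\lambda_{\min}(P_{\hat\phi})},\qquad
\gamma_\phi=\frac{k_1}{\lambda_{\max}(P_\phi)}.
\]
Suppose that $\sigma$ satisfies Definition~\ref{def:adt} with
\begin{equation}\label{eq:cond}
\tau_{\phi,\hat\phi}\ge\frac{\ln\Omega_{\phi,\hat\phi}}{\gamma_\phi}.
\end{equation}
Then, for all initial conditions and all $t\ge t_0$,
\begin{equation}\label{eq:bound}
|\bar e(t)|\le K\max\big\{\exp(-\rho(t-t_0))\,|\bar e(t_0)|,\ 4\bar\Phi\big\}.
\end{equation}
In case (a), the constants $K,\rho>0$ depend only on $k_1$, the matrices $P_\phi$, and the numbers $\hat N_{\phi,\hat\phi}$. In case (b), $K$ also depends on $t_f-t_0$. In particular, the error dynamics are globally uniformly practically stable, with $\epsilon=4K\bar\Phi$.
\end{thm}

\begin{IEEEproof}
Let $p_-$ and $p_+$ be the least and greatest eigenvalues among all the $P_\phi$. Put $\bar\Omega=1+2p_+/p_-\ge3$ and $\delta=1/(\bar\Omega\ln\bar\Omega)\in(0,1)$. Since $\exp(-y)\ge1-y$,
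\begin{equation}\label{eq:slack}
\Omega^{1-\delta}\ge\Omega-\delta\,\Omega\ln\Omega\ge\Omega-1\quad\text{for }1\le\Omega\le\bar\Omega.
\end{equation}

Fix $t\ge t_0$. Let $r$ be the last switching instant in $(t_0,t]$ at which $|\bar e(r)|\le4\bar\Phi$, and let $r=t_0$ if there is none. We follow $V=\bar e^\top P_\sigma\bar e$ from $r$ to $t$.

Between switches, \eqref{eq:diss} gives
\begin{equation}\label{eq:flow}
\dot V\le-k_1|\bar e|^2\le-\gamma_\sigma V.
\end{equation}
At a switch $t_l\in(r,t]$ from $\hat\phi$ to $\phi$, the choice of $r$ gives $\bar\Phi<\frac14|\bar e(t_l)|$. So \eqref{eq:jump} implies $|\bar e(t_l)|\le\frac43|\bar e(t_l^-)|$. Using $(4/3)^2<2$ and then \eqref{eq:slack}, we obtain
\begin{equation}\label{eq:vjump}
V(t_l)\le(\Omega_{\phi,\hat\phi}-1)\,V(t_l^-)\le\Omega_{\phi,\hat\phi}^{1-\delta}\,V(t_l^-).
\end{equation}

Next, let $\Gamma=\int_r^t\gamma_{\sigma(u)}\,du$. Multiply the inequalities of Definition~\ref{def:adt} by $\ln\Omega_{\phi,\hat\phi}$, apply \eqref{eq:cond}, and add over all pairs of consecutive modes. This gives
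\begin{equation}\label{eq:count}
\sum_{\phi,\hat\phi}N_{\phi,\hat\phi}(r,t)\ln\Omega_{\phi,\hat\phi}\le C+\Gamma.
\end{equation}
In case (a), we take $C=C_0:=\sum\hat N_{\phi,\hat\phi}\ln\Omega_{\phi,\hat\phi}$, because $\sum\gamma_\phi T_{\phi,\hat\phi}(r,t)\le\Gamma$. In case (b), the sum over all switches is already at most $C=C_0+s\,k_1(t_f-t_0)/p_-$.

Combining \eqref{eq:flow}--\eqref{eq:count}, we find
\[
V(t)\le\exp\big((1-\delta)(C+\Gamma)-\Gamma\big)V(r)\le\exp(C-\delta\Gamma)\,V(r).
\]
Since $\Gamma\ge k_1(t-r)/p_+$ and $p_-|\bar e|^2\le V\le p_+|\bar e|^2$, it follows that $|\bar e(t)|\le K\exp(-\rho(t-r))|\bar e(r)|$, where
\[
K=\sqrt{\frac{p_+}{p_-}}\,\exp(C/2),\qquad\rho=\frac{\delta k_1}{2p_+}.
\]
Either $r=t_0$ or $|\bar e(r)|\le4\bar\Phi$, and \eqref{eq:bound} holds in both cases.
\end{IEEEproof}

\begin{remark}
In $\Omega_{\phi,\hat\phi}$, the factor $2$ absorbs the impulses, and the summand $1$ produces decay even when \eqref{eq:cond} is an equality. Some such margin is needed. The criterion \cite[Theorem~1]{Xue} assumes a strict inequality, although it is quoted with a non-strict one in \cite[Theorem~1]{SFD}. At equality that general criterion fails: if $\dot V=-(\ln2)V$ and $V(l)=2V(l^-)+1$ for $l=1,2,\dots$, then $V(l)=V(0)+l$.
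\end{remark}

\begin{remark}
Any positive margin suffices. In \eqref{eq:cond}, one may replace $\Omega_{\phi,\hat\phi}$ by any number larger than both $1$ and $\mu_{\phi,\hat\phi}:=\lambda_{\max}(P_\phi)/\lambda_{\min}(P_{\hat\phi})$. Indeed, choose $c>1$ large and $\delta\in(0,1)$ small so that $(1-1/c)^{-2}\mu_{\phi,\hat\phi}\le\Omega_{\phi,\hat\phi}^{1-\delta}$ for the finitely many pairs. The same proof then gives \eqref{eq:bound} with $c$ in place of $4$.
\end{remark}

\begin{remark}\label{rem:inf}
Infinitely many modes are mentioned in passing in \cite[Section~III]{SFD}. The proof applies to them if the spectra of the $P_\phi$ lie in a fixed interval $[p_-,p_+]\subset(0,\infty)$ and \eqref{eq:count} holds with a fixed $C\ge0$. For example, $C=\ln\bar\Omega$ works when every visit to $\phi$ entered from $\hat\phi$ lasts at least the time in \eqref{eq:cond}.
\end{remark}

\section{Numerical Example}\label{sec:ex}
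We give an exactly solvable example that explains three choices in Theorem~\ref{thm:main}: the way time is counted in \eqref{eq:adta}, the finite set of modes, and the normalization of $Q_\phi$.

Let $k_1=1$, and take nine agents joined by nine positive edges. One edge is $(\nu_1,\nu_2)$, and the others form four pairs. Pair $0$ consists of $(\nu_1,\nu_3)$ and $(\nu_2,\nu_3)$. For $j=1,2,3$, pair $j$ consists of $(\nu_3,\nu_{2j+2})$ and $(\nu_3,\nu_{2j+3})$. This digraph contains a directed spanning tree and meets the graph assumptions of \cite[Theorem~5]{SFD}. For $w=(w_0,\dots,w_3)^\top$, consider the states
\[
x_1=x_2=0,\quad x_3=-w_0,\quad x_{2j+2}=x_{2j+3}=-w_0-w_j.
\]
Both edges of pair $j$ then have state $w_j$, for $j=0,\dots,3$. The flow \eqref{eq:agents} preserves this form, with
\[
\dot w_0=-2w_0,\qquad\dot w_j=2w_0-w_j,\quad j=1,2,3.
\]
Thus $L_e$ is invertible on this invariant subspace, so $\bar e=e$ there. Over the time $h=\ln(4/3)$, the flow sends $w_0$ to $\frac9{16}w_0$ and each other $w_j$ to $\frac38w_0+\frac34w_j$.

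The modes are the pairs $(p,q)$ with $p\in\mathbb Z_4$ and $1\le q\le n$. Each is a copy of this digraph with its own agents $\nu_3,\dots,\nu_9$. Its edge vector lists $(\nu_1,\nu_2)$ first and then four blocks indexed by $\mathbb Z_4$, with pair $j$ in block $j+p$. Every $h$ time units, the system switches from $(p,q)$ to some $(p+1,q')$. The arriving agents take the states that leave the edge vector unchanged. Hence \eqref{eq:jump} holds with $\Xi_{\phi,\hat\phi}=I$ and $\Phi_l=0$, and the new $w_j$ is the old $w_{j+1}$, with indices modulo $4$. Consequently,
\[
w(t_{l+1})=\frac1{16}\begin{bmatrix}6&12&0&0\\6&0&12&0\\6&0&0&12\\9&0&0&0\end{bmatrix}w(t_l).
\]
This nonnegative matrix maps $w(t_0)=(16,14,11,8)^\top$ to $(16.5,\,14.25,\,12,\,9)^\top$. By induction, $w(t_l)\ge(57/56)^l\,w(t_0)$ entrywise. The error is therefore unbounded, however the indices $q$ are chosen.

Take $Q_\phi=I$ and $\alpha_i=1$. The matrices $P_\phi$ then differ only by permutations of coordinates. So the right-hand side of \eqref{eq:cond} is a single number $\tau^*$, independent of $n$. We draw three conclusions.

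\textit{1) In \eqref{eq:adta}, $T_{\phi,\hat\phi}$ cannot be replaced by $T_\phi$.} The allowed transitions form a strongly connected digraph in which all in- and out-degrees equal $n$. It has an Euler circuit, and we let $\sigma$ repeat this circuit. In each period, every transition occurs once and every mode is active for a time $nh$. Therefore
\[
N_{\phi,\hat\phi}(r,t)\le1+T_\phi(r,t)/(nh)\quad\text{for all }t\ge r\ge t_0,
\]
and $nh\ge\tau^*$ for large $n$. Stopping the switches at later and later times $t_f$ also shows that, in case (b), the dependence of $K$ on $t_f-t_0$ cannot be removed.

\textit{2) Infinitely many modes require an extra hypothesis,} such as that of Remark~\ref{rem:inf}. If a new index $q$ is used at every switch, no transition is repeated. Then \eqref{eq:adta} holds with $\hat N_{\phi,\hat\phi}=1$ and $\tau_{\phi,\hat\phi}=\tau^*$.

\textit{3) The matrices $Q_\phi$ must be normalized.} For $n=1$, inequality \eqref{eq:adta} holds with $\hat N_{\phi,\hat\phi}=1$ and $\tau_{\phi,\hat\phi}=h$. Taking $Q_\phi=\eta I$ instead of $I$ would turn the threshold into $\eta\tau^*$, which is below $h$ for small $\eta>0$.

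\section{Conclusion}
We have reproved the practical stability theorem of \cite{SFD} for first-order OMAS with finitely many signed digraphs and bounded impulses, under its average dwell-time threshold. One block decomposition and Gershgorin's theorem replace the case analysis of the edge Laplacian. Starting the estimate at the last switch with a small error replaces the general switching criterion. The spectral classification of \cite{SFDedge} is still what identifies the limiting behavior within a mode, such as bipartite consensus or containment, but the stability of the errors does not depend on it.

\end{document}
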